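# Time-Critical Adversarial Influence Blocking in Nearly Linear Time under Monotone Hazard Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

*Time-Critical Adversarial Influence Blocking Maximization* (TC-AIBM) asks for $k$ positive seeds that save the most nodes from a rumor before a deadline $\tau$. Influence maximization can be approximated in nearly linear time, but the known bounds for blocking contain factors that can be as large as the network. We remove these factors when the two campaigns share independent edge delays with nondecreasing hazard rates. This class includes cascades with repeated attempts and continuous-time cascades with exponential or Rayleigh delays. For every directed network of size $m$, every budget, every deadline and three tie-breaking rules, we compute a $(1-1/e-\varepsilon)$-approximation in time $\tilde O(m/\varepsilon^3)$. The bound is polylogarithmic in $\tau$ and in the inverse probability that the rumor leaves its seeds. The main tool estimates time-critical infection probabilities, down to any inverse-polynomial size, to relative error after nearly linear preprocessing. The discrete cascade with one attempt per edge lies outside the class. For that model we show that even an $m^{1/3-\delta}$-approximation in almost linear time would refute the $k$-Cycle hypothesis.

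## 1 Introduction

*Influence Maximization* (IM) selects seeds that spread a message widely [Kempe et al., 2003]. *Adversarial Influence Blocking Maximization* selects positive seeds that race against a known rumor [Budak et al., 2011]. Shi et al. [2025] formulate its time-critical version, TC-AIBM, and prove submodularity under three tie-breaking rules. To obtain the greedy guarantee quickly, they combine *Forward Influence Sampling* (FIS) with *Reverse Influence Sampling* (RIS).

For IM, the question of speed is settled. Reverse sampling takes nearly linear time for a fixed budget [Borgs et al., 2014], also in continuous time [Tang et al., 2015]. Seddighin [2026] and Zhang [2026] remove the dependence on the budget for the independent cascade.

For blocking, the known bounds are much weaker. Tong et al. [2017] approximate the number of uninfected nodes, which does not approximate the number of saved nodes. Tong and Du [2019] treat the saved nodes, with a bound that contains the product of the numbers of nodes and edges. Simpson et al. [2020] let the truth cross every edge, and pay for the budget and for an instance-dependent factor. Song et al. [2017] and Simpson et al. [2022] study other temporal models. We know of no nearly linear worst-case bound for blocking with random delays.

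Two obstacles are visible in the analysis of Shi et al. First, a node with infection probability $H$ requires about $1/H$ forward simulations, yet rare outbreaks may account for the whole optimum. Second, a reverse search may read the entire network and then find that the rumor never arrives. In IM all reverse work can be charged to the optimum, but this work cannot.

This paper contributes the following.

- **Blocking in nearly linear time.** For delays with nondecreasing hazard rates, TC-AIBM has a $(1-1/e-\varepsilon)$-approximation in time $\tilde O(m/\varepsilon^3)$, for all budgets and deadlines (Theorem 3). The same holds in continuous time when the densities are bounded (Corollary 1). The ratio is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, because constant delays already encode maximum coverage [Feige, 1998].

- **Susceptibilities without the factor $1/H$.** For the same class, nearly linear preprocessing gives relative-error estimates of the probability that the rumor reaches a queried set in time. The cost is polylogarithmic in the deadline and in the smallest probability of interest (Theorem 2).

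- **A barrier for single attempts.** The discrete model of Shi et al. has decreasing hazard rates, and our algorithm does not cover it. We prove that an almost linear algorithm for that model, even with ratio $m^{1/3-\delta}$, would detect directed cycles of every fixed length in truly subquadratic time (Theorem 1).

The results are theoretical. The logarithmic factors are large, and we report no experiments.

## 2 Preliminaries

### 2.1 Time-Critical Diffusion Model

**Definition 1 (Delay cascade).** Every edge $e$ of a directed graph $G=(V,E)$ has an independent delay $d_e\in\{1,2,\dots\}\cup\{\infty\}$. Seeds are active at time $0$. A node activated at time $t$ delivers its opinion across $e$ at time $t+d_e$. Each node keeps the first opinion it receives, and the process ends at time $\tau$. Write
$$R_e(i)=\Pr[d_e>i],\qquad h_e(i)=\Pr[d_e=i\mid d_e\ge i],$$
with $h_e(i)=1$ if the condition is impossible. The model has *monotone hazard rates* (MHR) if every $h_e$ is nondecreasing.

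If an active node retries in every round, then $h_e$ is constant. Constant and uniform delays are also MHR. So are the discretized exponential and Rayleigh delays of Gomez-Rodriguez et al. [2011]. The *single-attempt* model of Shi et al. has $d_e\in\{1,\infty\}$, and is not MHR in general.

### 2.2 Time-Critical AIBM

Let $S$ be the negative seed set, let $d(u,w)$ be the distance under the delays, and put $D(w)=d(S,w)$. Ties follow a fixed ranking of $V$: among simultaneous messages, the one that originates at the first-ranked seed wins. Ranking $S$ last gives *positive dominance*, ranking $S$ first gives *negative dominance*, and a general ranking gives *fixed dominance*.

Order the nodes $u$ by the pair $(d(u,w),\operatorname{rank}u)$. The first seed in this order is also first for every node on a shortest path from it to $w$. Hence this seed decides the opinion of $w$, as in Lemma 1 of Shi et al.

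**Definition 2 (TC-AIBM).** A set $A\subseteq V\setminus S$ *saves* $w$ if $D(w)\le\tau$ and some node of $A$ precedes all of $S$ in the order for $w$. Let $\sigma^-_\tau(A)$ be the expected number of saved nodes. The task is to maximize $\sigma^-_\tau(A)$ subject to $|A|\le k$. The optimum is $\mathrm{OPT}$.

The objective is an expected coverage function, so it is monotone and submodular.

Put $m=|V|+|E|$ and $n=|V\setminus S|\ge k$. Let $p$ be the largest value of $\Pr[d_e\le\tau]$ over the edges from $S$ to $V\setminus S$. We assume $p>0$, so that $p\le\mathrm{OPT}\le n$.

A *point* is a pair $(v,t)$ with $0\le t\le\tau$. The *susceptibility* of a set $F$ of points is
$$H(F)=\Pr[D(v)\le t\text{ for some }(v,t)\in F].$$

Arithmetic operations, uniform draws and evaluations of $R_e$ have unit cost. The notation $\tilde O$ hides polylogarithmic factors in $m,\tau,1/p$ and the inverse error parameters.

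## 3 Theoretical Analysis

Monotone hazard rates enter through two lemmas. The first turns the cascade into percolation on points.

Put $h_e(0)=0$, and choose $\pi_e(i)\in[0,1]$ with
$$1-h_e(i)=(1-h_e(i-1))(1-\pi_e(i)).$$
For $e=(u,v)$, draw an *arrow* from $(u,t)$ to $(v,t+i)$, which is live independently with probability $\pi_e(i)$. Also join $(v,t)$ to $(v,t+1)$ with certainty.

**Lemma 1 (Arrows).** *Under MHR, the set of points reachable from $S\times\{0\}$ has the law of $\{(v,t):D(v)\le t\}$. Moreover, for $t<t'\le\infty$,*
$$\Pr[\text{no live arrow of }e\text{ starts in }[t,t')\text{ and ends by time }s]=\frac{R_e(s-t)}{R_e(s-t')}.\tag{1}$$
*Here $R_e=1$ on nonpositive arguments, and $0/0=0$.*

*Proof.* Reveal the arrows in order of their end times. Suppose $u$ is first reached at time $t$. The arrows of $e=(u,v)$ from reached points to $(v,t+i)$ have lengths $1,\dots,i$, so at least one is live with probability $h_e(i)$. This is the delay cascade.

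The arrows that start in $[t,\infty)$ and end by time $s$ are therefore all dead with probability $R_e(s-t)$. Splitting them at $t'$ gives (1). If $R_e(s-t)=0$, then one of those starting at $t$ is certain. ∎

The second lemma says that the frontier of a reverse search predicts its chance of success. For single attempts this fails, because a frontier node may be susceptible only through edges that the search has already found dead.

**Lemma 2 (Frontier).** *Assume MHR, and fix $w$ and $r\le\tau$. Condition on the ball $X=\{v:d(v,w)\le r\}$ and on the distances from its nodes to $w$. Let $F^+$ consist of the points $(v,\tau-r)$ for $v\in X$, and the points $(y,\tau-d_e-d(v,w))$ for edges $e=(y,v)$ entering $X$, omitting negative times. Under this conditioning,*
$$\mathbb E[H(F^+)]\le2\Pr[D(w)\le\tau].$$

*Proof.* We may assume $X\cap S=\varnothing$. The edges outside $X$ are unconditioned. An entering edge $e=(y,v)$ is conditioned only on $\rho_e:=d_e+d(v,w)-r>0$. These residuals are independent. By MHR, $\rho_e$ is stochastically at most a fresh copy of $d_e$.

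Now $D(w)\le\tau$ exactly when some path from $S$ first enters $X$ at length at most $\tau-r$, with its last edge counted as $\rho_e$. Let $P$ be the probability of this event.

Suppose that an independent cascade reaches $F^+$. Either it reaches $X$ by time $\tau-r$, or it reaches the tail of an entering edge $e$ by time $\tau-r-\rho_e$ along a path that avoids $X$. The first event has probability at most $P$, by stochastic domination. The second, averaged over the residuals, has probability $P$. ∎

We also need a gluing inequality. Kozma and Nitzan [2024] conjectured it with constant $1$ for undirected graphs, and their conjecture was recently proved; see Gouéré [2026]. For us, a directed version with a logarithmic loss suffices.

**Lemma 3 (Gluing).** *In a finite directed graph with independently live edges, let $S,C,T$ be nonempty vertex sets. If $\Pr[S\to y]\ge\alpha>0$ for every $y\in C$, then*
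$$\Pr[C\to T]\le4(\lceil\log_2|C|\rceil+1)\,\frac{\Pr[S\to T]}{\alpha}.$$

Appendix A.1 gives the proof. The next theorem explains why we restrict the delays.

**Theorem 1 (Single attempts).** *Fix $0<\delta<1/3$ and a tie-breaking rule. Suppose that an algorithm for the single-attempt model with one positive seed runs in time $m^{1+o(1)}$, and achieves $\mathrm{OPT}/m^{1/3-\delta}$ with probability at least $2/3$. Then, for every fixed $c$, directed $c$-cycles in graphs of size $m_0$ can be detected in randomized time $m_0^{2-\delta/2+o(1)}$.*

This conclusion contradicts the $k$-Cycle hypothesis [Ancona et al., 2019]. Appendix A.4 gives the proof.

## 4 Methodology

The algorithm has three phases. Forward sampling builds an estimator for $H$. Reverse sampling uses this estimator to give each partial search an amount of effort proportional to its promise. Greedy coverage then selects the seeds.

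### 4.1 Splitting

Both sampling phases use the RESTART method of Villén-Altamirano and Villén-Altamirano [1991]. Feng et al. [2026] also restart explorations from saved states, to approximate two-terminal reliability in time $\tilde O(|V||E|/\varepsilon^2)$.

A *search* is a Markov chain $\xi_{i+1}=\operatorname{next}(\xi_i,U_i)$ that stops after a bounded number of steps. The $U_i$ are independent and uniform on $(0,1]$, and a state includes the sequence of earlier states. Each state has a *height* $\ell(\xi)\in\{0,\dots,J\}$ and a cost $c(\xi)\ge1$. The cost bounds the time to take and undo a step from $\xi$, including the computation of the new height.

A *target* is a set of states that meets each trajectory at most once. Let $P(\xi)$ be the probability, starting from $\xi$, that this state or a later one lies in the target.

**Lemma 4 (Splitting).** *There is a procedure, independent of the target, that outputs a forest of records. Each record is a copy of a state, its ancestors form its history, and its weight is $2^{-\ell}$. The procedure has the following properties.*

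*(a) If the search visits $\xi$ with probability $q$, then in expectation $\xi$ is recorded $2^{\ell(\xi)}q$ times and computed at most $2^Jq$ times. The expected running time is*
$$O(J+1)\cdot\mathbb E\sum_i2^{\ell(\xi_i)}c(\xi_i).$$

*(b) Suppose that $B\ge\max\{P(\xi_0),2^{-J}\}$, and that for all $\xi$ and $u$,*
$$P(\xi)\le B2^{\ell(\xi)},\qquad P(\operatorname{next}(\xi,u))\le B2^{\ell(\xi)}/u.\tag{2}$$
*Let $\bar Y$ be the total weight of the target records, averaged over $N$ independent runs. For $0<x\le1$,*
$$\Pr\bigl[|\bar Y-P(\xi_0)|>xB\bigr]\le2\exp\!\left(-\frac{Nx^2}{6(J+1)^2}\right).$$

Appendix A.2 gives the procedure and the proof.

We always draw a time by inverting its distribution function with binary search, so a smaller $U$ gives an earlier time. To check the second condition in (2), we use the following fact:
$$g(u)\le\mathbb E[g(U)]/u\quad\text{for every nonnegative nonincreasing }g.\tag{3}$$

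### 4.2 Forward Influence Sampling (FIS)

The graph of Lemma 1 has $|V|(\tau+1)$ points, so we cannot build it. There is also a conflict over the order of exploration. Splitting needs rare points to be explored first, but exploring out of time order may improve the arrival time of one node many times. We resolve the conflict with dyadic buckets, as in a radix heap [Ahuja et al., 1990].

**Levels.** Put
$$b=\lceil\log_2(\tau+1)\rceil,\qquad\kappa=4\bigl(\lceil\log_2(|V|(\tau+1))\rceil+1\bigr),$$
and let $K$ be the least power of two with $K\ge8\kappa$.

A *$j$-labelling* gives each point $x$ a level $\lambda(x)\in\{0,\dots,j\}$. Levels are nonincreasing in time and zero on $S$, and we store only their breakpoints. The labelling is *valid* if
$$H(x)\le2K^{-\lambda(x)}\ \text{ for all }x,\qquad H(x)\ge\tfrac12K^{-\lambda(x)-1}\ \text{ when }\lambda(x)<j.\tag{4}$$

**Items.** An *item* is a point that has been found reachable. Each node has a value $\operatorname{first}(v)$, initially $\infty$. When the item $(v,t)$ is taken up, it is discarded if $t\ge\operatorname{first}(v)$. Otherwise it is *expanded* as follows.

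Let $t'=\operatorname{first}(v)$, and set $\operatorname{first}(v)=t$. For each edge $e=(v,v')$ in turn, use (1) to draw the earliest end $s$ of a live arrow of $e$ that starts in $[t,t')$. If $s\le\tau$, create the *offspring* item $(v',s)$.

No arrow belongs to two draws. Whatever order is used, the exploration ends with $\operatorname{first}(v)$ equal to the earliest reachable time of $v$.

**Algorithm 1 (Order of exploration).** A *call* has a depth $a$, a time window $W$, a clock $c$, a queue of items, and buckets indexed by dyadic intervals. Its subcalls have depth $a+1$. The first call has depth $0$, window $[0,\tau]$ and queue $S\times\{0\}$.

A call *places* an item $x=(v,t)$ by the following rules.

1. If $\lambda(x)<2a$, or if $\lambda(x)=2a$ and $t\notin W$, let the caller place it.
2. If $\lambda(x)=2a$ and $t\in W$, or if $\lambda(x)=2a+1$, put it in the queue.
3. If $\lambda(x)=2a+2$, put it in the bucket of the largest dyadic interval that contains $t$ but not $c$.
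4. If $\lambda(x)\ge2a+3$, open a subcall with empty window and clock $c$, let it place $x$, and run it at once.

A call *runs* by repeatedly removing its earliest queue item or nonempty bucket, and setting $c$ to that time. A bucket is timed by its left endpoint.

- A removed item is discarded or expanded, and each offspring is placed as soon as it is created.
- A removed bucket becomes the queue of a subcall, which is run with the bucket's interval as its window.

The call closes when nothing remains.

Every new item is later than the clocks of all open calls. Thus clocks never decrease, and a call itself expands each node at most once. An item of level $i$ is expanded only at depth $\lfloor i/2\rfloor$. When the deepest open call has depth $a$, every waiting or partly expanded item has level at most $2a+2$.

**Lemma 5 (Few expansions).** *Let $\lambda$ be valid, and let $L\ge1$ be an integer. Except with probability $|V|(j+1)2^{-L}$, every node is expanded at most $(j+1)(b+1)^2L$ times.*

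*Proof.* Fix a node $v$ and a level $i$. Levels $0$ and $1$ are expanded only by the first call, so assume $i\ge2$.

Let $y$ be the last point of $v$ with level $i$, and let $C$ be the set of points with level at most $i-2$. Lemma 3 and (4) give $\Pr[C\to y]\le4\kappa/K\le1/2$. The BK inequality bounds the probability that increasing events occur disjointly by the product of their probabilities [van den Berg and Kesten, 1985]. Hence, except with probability $2^{-L}$, there are fewer than $L$ arrow-disjoint live paths from $C$ to $y$. Assume that this holds.

*Claim. If $2a+3\le i$, then the expansions of $v$ at level $i$ occur within at most $(b+1)L$ calls of depth $a+1$.*

From such an expansion, follow the ancestor items backwards for as long as their levels are at least $2a+2$. Call the last item of this chain its *entry*. The arrow that created the entry starts at a point of level at most $2a+1$, which lies in $C$. Chains with different entries share no item, and hence no arrow. So there are fewer than $L$ entries.

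Fix an entry. A call of depth $a$ places it at some clock value $c$. Its descendants through levels at least $2a+2$ remain within this call. They use at most one subcall opened there by rule 4.

Every other subcall that they use has as its window a maximal dyadic subinterval of $(c,2^b)$. This is immediate for placements made at clock $c$. Suppose next that an item leaves such a window $W$, while the caller's clock is the left endpoint $s$ of $W$. Its time lies in a later maximal subinterval $W'$. The dyadic parent of $W'$ contains $c$, and therefore contains $s$. So rule 3 selects $W'$.

There are at most $b$ such windows, and a call runs each window at most once. This proves the claim.

If $i=2a+3$, the claim gives at most $(b+1)L$ expansions.

If $i=2a+2$, the expansions occur within at most $(b+1)L$ calls of depth $a$. This is the claim for $a-1$, and is trivial when $a=0$. Inside one of these calls, consider consecutive expansions at times $t>t'$, made by subcalls with windows $W$ and $W'$. Every window is the right half of a dyadic interval, so distinct windows have distinct left endpoints. Therefore
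$$\min W<\min W'\le t'<t\in W,$$
which forces $W'\subsetneq W$. A chain of such windows has length at most $b$. Summing over the levels finishes the proof. ∎

**Theorem 2 (FIS Bound).** *Assume MHR, and let $0<\varepsilon,\eta,\delta\le1/2$. In expected time $\tilde O(m/\varepsilon^2)$ one can build an estimator $\hat H$ such that every fixed set $F$ of points satisfies*
$$\Pr\bigl[|\hat H(F)-H(F)|>\varepsilon\max\{H(F),\eta\}\bigr]\le\delta.$$
*The value $\hat H(F)$ can be maintained under insertions and deletions of points. An update at a node $v$ takes time at most $T_v$, where $T_v$ depends only on the preprocessing and $\mathbb E\,T_v=\tilde O(1/\varepsilon^2)$.*

*Proof.* First suppose that we have a valid $j$-labelling with $K^j\le K/\eta$.

View Algorithm 1 as a search. A step is one removal, one draw together with its placement, or the closing of one call. Queues and buckets are stored as balanced trees, so each step costs $\tilde O(1)$. Set $2^J=K^j$, and set $2^\ell=K^{2a}$ when the deepest open call has depth $a$. We always have $2a\le j$.

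*Accuracy.* Take as the target the first state in which $\operatorname{first}(v)\le t$ for some $(v,t)\in F$. By Lemma 1, $P(\xi_0)=H(F)$.

For the target to occur now or later, some waiting or partly expanded item must reach $F$ through arrows not yet drawn. These items have level at most $2a+2$. If $2a+2<j$, Lemma 3 and (4) give
$$P(\xi)\le2\kappa K^{2a+3}H(F).$$
Otherwise we use $P(\xi)\le1$. In both cases the first condition of (2) holds with
$$B=2\kappa K^3\max\{H(F),K^{-j}\}.$$
An earlier arrival can only help the cascade reach $F$, so (3) gives the second condition. By Lemma 4, $\tilde O(1/\varepsilon^2)$ runs achieve error $\varepsilon\max\{H(F),K^{-j}\}$ with probability at least $1-\delta$.

*Time.* Charge a draw to the item being expanded, a removal to a removed item, and a closing to an item for which the call was opened. A step at depth $a$ is then charged to an item of level at least $2a$. Apart from its draws, an item receives $O(j+1)$ charges.

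On the event of Lemma 5, every edge creates $\tilde O(L)$ items. So the items of $v$ at level $i$ receive $\tilde O(L(1+\deg v))$ charges. They receive none unless the last point of $v$ at level $i$ is reached, which has probability at most $2K^{-i}$. This cancels the multiplicity $2^\ell\le K^i$.

Every trajectory has $O((j+1)m(\tau+1))$ steps, and $2^J\le K/\eta$. A logarithmic $L$ therefore makes the exceptional event negligible. By Lemma 4(a), one run takes expected time $\tilde O(m)$. The same calculation shows that it produces $\tilde O(1)$ expansion records per node in expectation.

*Queries.* Mark every record that has just set $\operatorname{first}(v)$ to a value at most $t$, for some $(v,t)\in F$. The target records are the marked records with no marked ancestor.

List the records in preorder, and let each mark add one to the interval of its strict descendants. A segment tree stores the minimum count in each range and the marked weight that attains it. This maintains the marked weight with count zero, in logarithmic time per mark. An update at $v$ only touches the expansion records of $v$.

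*Finding the levels.* The zero labelling is a valid $0$-labelling. Given a valid $j$-labelling, build the estimator with accuracy parameter $1/(2K)$. Choose its failure probability small enough for a union bound over all points.

For each $v$ and $1\le i\le j+1$, binary search finds $t_i\in[0,\tau+1]$ with
$$\hat H(v,t_i-1)<K^{-i}\le\hat H(v,t_i),$$
where a condition on a time outside $[0,\tau]$ is omitted. Then $H(v,t)\le2K^{-i}$ for $t<t_i$, and $H(v,t)\ge K^{-i}/2$ for $t\ge t_i$. Hence
$$\lambda(v,t)=\max\bigl(\{0\}\cup\{i:t<t_i\}\bigr)$$
is a valid $(j+1)$-labelling.

Continue until $K^{-j}\le\eta$, and then build the final estimator. Even with an invalid labelling, a run has expected size polynomial in $m,\tau,1/\eta$. So sufficiently small failure probabilities preserve all the expectations above. ∎

### 4.3 Reverse Influence Sampling (RIS)

Let $0<\varepsilon<1$, $J_{\max}=\lceil\log_2(2n/p)\rceil$ and $\eta=2^{-J_{\max}}$. Apply Theorem 2 with accuracy $1/2$, and define the *guide*
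$$\Gamma(F)=\hat H(F)+\eta.$$
In this subsection, replace every inaccurate value of $\hat H$ by the true value. Section 4.4 justifies this correction. We then have
$$H(F)/2\le\Gamma(F)\le2(H(F)+\eta).\tag{5}$$

Following the budget-independent IM algorithms [Seddighin, 2026; Zhang, 2026], we lower the cost of a reverse search as $k$ grows. Put $z=\lfloor\varepsilon k\rfloor$. Form $A_0$ from $z$ independent draws from $V\setminus S$, where $x$ has probability $\mu(x)$ proportional to $1+\operatorname{indeg}x$.

**Algorithm 2 (Reverse search).**

1. List the nodes $w\notin S$ by decreasing $\Gamma(w,\tau)$; this list is computed once. Select its $\lceil nU\rceil$-th node $w$. In a separate step, insert $w$ into a queue with key $0$.
2. Let $x$ be the first queued node by key and rank. If there is none, or if $x\in A_0$, stop at once. If $x\in S$, enter a *success state*, output the set of scanned nodes, and stop.
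3. Otherwise *scan* $x$. Draw the delays of its incoming edges, one per step. Update the keys of unscanned nodes as in Dijkstra's algorithm, ignoring keys above $\tau$. Then remove $x$ from the queue and return to 2.

The *frontier* of a state is
$$F=\{(y,\tau-\operatorname{key}y):y\text{ is queued}\}.$$
Just after the selection of $w$, it is $\{(w,\tau)\}$. The guide of a state is $\Gamma(F)$. The guide of the initial state is the average of $\Gamma(w,\tau)$ over $w\notin S$.

Given $J\le J_{\max}$, the height of a state is the least $\ell\in\{0,\dots,J\}$ such that $2^{\ell-J}$ is at least its guide. The height is $J$ if there is no such $\ell$, and also for success states. Put
$$J^*=\lceil\log_2(n/\mathrm{OPT})\rceil\le J_{\max}.$$

Let $f(A)=\sigma^-_\tau(A_0\cup A)-\sigma^-_\tau(A_0)$. Apply Lemma 4 to Algorithm 2 for $N$ runs. Let $\hat f(A)$ be $n2^{-J}/N$ times the number of success records whose sets meet $A$.

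**Lemma 6 (RIS Bound).** *If $J\ge J^*$, then $N=\tilde O(k/\varepsilon^2)$ runs suffice to ensure, with probability at least $1-\delta$, that*
$$|\hat f(A)-f(A)|\le\varepsilon\,\mathrm{OPT}\qquad\text{for all }|A|\le k.$$

*Proof.* Take as the target the success states whose sets meet $A$. Then $P(\xi_0)=f(A)/n$. Put $B=2\,\mathrm{OPT}/n$, so that $B\ge2^{1-J}$.

Let $M(\xi)=\Pr[D(w)\le\tau\mid\xi]$, which is at least $P(\xi)$. Suppose that $w$ has been selected and $D(w)\le\tau$. Follow a shortest path from $S$ until the tail $y$ of its first drawn edge, or until $y=w$ if it has no drawn edge. The node $y$ belongs to the frontier, and the remaining length is at least its key. So $S$ reaches $F$ through undrawn edges. It follows that
$$M(\xi)\le H(F)\le\min\{1,2\Gamma(F)\}\le B2^{\ell(\xi)}.$$

A shorter delay can only increase $M$, so (3) gives the second condition of (2). For the initial state, apply (5) and then apply (3) to the sorted values $\Gamma(w,\tau)$.

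Now use Lemma 4(b) with $x=\varepsilon/2$, and take a union bound over at most $(n+1)^k$ sets. ∎

**Lemma 7 (Reverse cost).** *For $J=J^*$, one run takes time $\tilde O(m/(\varepsilon k))$ in expectation over the run, the set $A_0$ and the estimator. This includes the time to write its success sets.*

*Proof.* By (5), $2^\ell=O(1+2^JH(F))$, and $2^J\le2n/\mathrm{OPT}$. Neither this bound nor the law of the search depends on the estimator. We may therefore replace each update cost $T_v$ by its expectation, which is $\tilde O(1)$.

An infected node is saved if it is seeded. Seeding the $k$ most susceptible nodes thus shows that the average of $H(w,\tau)$ is at most $\mathrm{OPT}/k$. Hence the initial state contributes $\tilde O(n/k)$.

Charge the remaining work to the scanned nodes, with $O(m\mu(x))$ steps for $x$. During these steps, the frontier lies in the set $F^+$ of Lemma 2 for $r=d(x,w)$. Given $A_0$, the ball and its distances determine whether $x$ is scanned. By Lemmas 2 and 4(a), the expected work is therefore at most
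$$\tilde O(m)\sum_x\mu(x)\Bigl(\Pr[x\text{ scanned}]+\frac n{\mathrm{OPT}}\Pr[x\text{ scanned},\ D(w)\le\tau]\Bigr).\tag{6}$$
The second term also pays for writing the success sets.

Fix $w$ and the delays. Let $x_1,x_2,\dots$ be, in order, the nodes within distance $\tau$ of $w$ that precede $S$. Put $s_i=\mu(x_1)+\dots+\mu(x_i)$, and let $s$ be the total. The node $x_i$ is scanned with probability $(1-s_i)^z$, and
$$\sum_i\mu(x_i)(1-s_i)^z\le\int_0^s(1-u)^z\,du=\frac{1-(1-s)^{z+1}}{z+1}.$$

If $D(w)\le\tau$, the numerator is the probability that $z+1$ nodes drawn from $\mu$ save $w$. Since $z+1\le k$, the expectation of the numerator restricted to this event is at most $\mathrm{OPT}/n$. So the sum in (6) is at most $2/(z+1)\le2/(\varepsilon k)$. ∎

### 4.4 Positive Seeds Selection and Guarantee

**Theorem 3.** *Assume MHR. For every directed network, negative seed set, budget, deadline and tie-breaking ranking, an algorithm with running time $\tilde O(m/\varepsilon^3)$ returns a set $A$ with $|A|\le k$ such that, with probability at least $1-1/m$,*
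$$\sigma^-_\tau(A)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}.$$

*Proof.* Build the estimator and draw $A_0$. For each $J=0,\dots,J_{\max}$, make the $N$ runs of Lemma 6. Then add $k-z$ nodes to $A_0$ by greedy maximum coverage of the success sets. Greedy coverage takes time linear in its input and has ratio $1-1/e$ [Nemhauser et al., 1978].

*Quality.* By submodularity, some set of $k-z$ nodes has $f$-value at least $(1-\varepsilon)(\mathrm{OPT}-\sigma^-_\tau(A_0))$. If $J\ge J^*$, Lemma 6 shows that the output has value at least
$$\sigma^-_\tau(A_0)+(1-1/e)(1-\varepsilon)\bigl(\mathrm{OPT}-\sigma^-_\tau(A_0)\bigr)-2\varepsilon\,\mathrm{OPT}\ \ge\ (1-1/e-3\varepsilon)\,\mathrm{OPT}.$$

*The correction.* The actual and corrected algorithms agree until an inaccurate value is queried. A trajectory of Algorithm 2 has $O(m)$ states, and its law is independent of the estimator. By Lemma 4(a), the corrected algorithm makes $O(mN2^J\delta)$ inaccurate queries in expectation for each $J$. This bound also covers the initial queries $(w,\tau)$. It can be made smaller than any inverse polynomial with $\log(1/\delta)=\tilde O(1)$.

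*Time.* By Theorem 2 and Lemma 7, the preprocessing and the corrected trial with $J=J^*$ take expected time $\tilde O(m/\varepsilon^3)$. Abort the preprocessing, and each trial, at ten times this bound. By Markov's inequality, the trial with $J=J^*$ finishes with probability at least $1/2$.

Repeat everything $O(\log m)$ times, and return the result of a finished trial with the largest $J$. With probability at least $1-1/(2m)$, this value of $J$ is at least $J^*$. With probability at least $1-1/(2m)$, all trials with $J\ge J^*$ would meet the quality bound if they ran to completion. Rescaling $\varepsilon$ finishes the proof. ∎

**Corollary 1 (Continuous time).** *Theorem 3 also holds for independent positive real delays with nondecreasing hazard rates and densities at most $\rho$. In the hidden factors, $\tau$ is replaced by $2+\rho\tau$.*

Appendix A.3 gives the proof.

## 5 Conclusion

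Under monotone hazard rates, time-critical blocking has the optimal approximation ratio in nearly linear time, as influence maximization does. The assumption is used twice: an earlier activation only adds independent chances to transmit, and waiting never makes an edge less promising. For single attempts, no comparable algorithm exists if the $k$-Cycle hypothesis holds. Heavy-tailed delays and campaigns with different speeds are not covered by our results.

## A Appendix

### A.1 Proof of Lemma 3

Explore backwards from $X_0=T$. At each step, examine a new edge that enters $X_i$, and add its tail if the edge is live. The final set $X_\infty$ consists of all vertices that reach $T$. Let $\mathcal F_i$ be the history. Put $q=\Pr[S\to T]$ and $M_i=\Pr[S\to T\mid\mathcal F_i]$.

Fix $y\in C$. Let $Z_i$ be the probability, in a fresh sample, that $S$ reaches $y$ but has no path to $y$ that avoids $X_i$. This sequence is nondecreasing.

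The edges with both ends outside $X_i$ are unexamined, even after step $i+1$. So the probability of a path that avoids $X_i$ may also be evaluated in the explored sample, given $\mathcal F_i$ or $\mathcal F_{i+1}$. In that sample, any path from $S$ that meets $X_\infty$ implies $S\to T$. Therefore
$$Z_0\le M_0,\qquad Z_{i+1}-Z_i\le M_{i+1},\qquad\mathbb E[Z_\infty-Z_i\mid\mathcal F_i]\le M_i,\qquad\mathbb EZ_\infty\le q.$$

Put $r=\lceil\log_2|C|\rceil+1$ and $\beta=\alpha/(3r)$. Let $\mathcal E_s$ be the event that $Z$ reaches $3s\beta$, and that $M\le\beta$ up to and including the first such time. Markov's inequality gives $\Pr[\mathcal E_1]\le q/(3\beta)$.

On $\mathcal E_s$, the value of $Z$ at that time is at most $(3s+1)\beta$. The event $\mathcal E_{s+1}$ then requires a further increase of $2\beta$, while the expected increase is at most $\beta$. Hence
$$\Pr[\mathcal E_r]\le2^{1-r}\frac q{3\beta}\le\frac q{3\beta|C|}.$$

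If $y\in X_\infty$, then $Z_\infty=\Pr[S\to y]\ge3r\beta$. In that case either $\mathcal E_r$ occurs or $\max_iM_i>\beta$. The latter event does not depend on $y$, and has probability at most $q/\beta$ by the martingale maximal inequality. A union bound over $y$ gives
$$\Pr[C\to T]\le\frac q\beta+\frac q{3\beta}=\frac{4rq}\alpha.\qquad∎$$

### A.2 Proof of Lemma 4

**Refining the search.** Reveal each $U$ gradually. A refined state $(\xi,i)$ means that $U\le2^{-i}$, and has height $\ell(\xi)+i\le J$.

Below height $J$, toss a fair coin. On heads, move to $(\xi,i+1)$. On tails, draw $U$ from $(2^{-i-1},2^{-i}]$ and move to $(\operatorname{next}(\xi,U),0)$. At height $J$, draw $U$ directly from $(0,2^{-i}]$. Only states with $i=0$ can belong to the target.

We have $P(\xi,i)\le2^iP(\xi)$. Under the hypotheses of (b), it follows that
$$\text{a refined state of height }a\text{ has }P\le B2^a,\text{ and its successors have }P\le B2^{a+1}.\tag{7}$$

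**The procedure.** Execute $\mathrm{Split}(0)$. The routine $\mathrm{Split}(a)$ repeats the following while the search has not stopped and the height is at least $a$.

- If the height equals $a$, *visit* the state: record it if $i=0$, and take one step.
- Otherwise, execute $\mathrm{Split}(a+1)$, undo its steps while keeping its records, and execute $\mathrm{Split}(a+1)$ again with fresh randomness.

**Part (a).** Start $\mathrm{Split}(a)$ at any state. Consider a trajectory from that state which stays at height at least $a$ and ends at height $a'$. The expected number of visits to its last state is $2^{a'-a}$ times its probability.

This follows by downward induction on $a$. A completed excursion above $a$ is continued only from the second subcall, whereas a final unfinished excursion can occur in either subcall.

Taking $a=0$ gives the counts in (a). In particular, each $(\xi,i)$ has $2^{\ell(\xi)}q$ expected visits. Every leaf of the call tree makes a visit, and every internal call has at least two subcalls. The time bound follows.

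**Part (b).** Let $y_i$ be the target weight recorded at the $i$-th visit of a run, and put $Y=\sum_iy_i$. By (a), $\mathbb EY=P(\xi_0)$. More generally, from a state $\xi$, the routine $\mathrm{Split}(a)$ collects expected target weight at most $2^{-a}P(\xi)$ before it returns.

At any visit, the remaining execution consists of at most $J+1$ branches. One is the current branch. The others start at the states saved for the open first subcalls.

A state saved for $\mathrm{Split}(a)$ is either initial or the successor of a state of height below $a$. By (7), every branch therefore collects expected weight at most $B$ in the call where it starts. When the branch later resumes an enclosing $\mathrm{Split}(a')$, its height is at most $a'$, so it again collects at most $B$. Hence
$$\mathbb E\Bigl[\sum_{i'\ge i}y_{i'}\Bigm|\text{history up to visit }i\Bigr]\le B':=(J+1)^2B.$$

We now use Khasminskii's classical moment argument. Since $Y^r\le r!\sum_{i_1\le\dots\le i_r}y_{i_1}\cdots y_{i_r}$, repeated conditioning gives
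$$\mathbb EY^r\le r!\,B'^{\,r-1}B.$$
This is Bernstein's moment condition, with variance parameter $2B'B$ and scale $B'$. The deviation probability is therefore at most
$$2\exp\!\left(-\frac{Nx^2B^2}{2(2B'B+xB'B)}\right)\le2\exp\!\left(-\frac{Nx^2}{6(J+1)^2}\right).\qquad∎$$

### A.3 Proof of Corollary 1

Put $T=\lceil6m^3\rho\tau/(\varepsilon p)\rceil$ and $\Delta=\tau/T$. Replace each $d_e$ by $\lceil d_e/\Delta\rceil$, and the deadline by $T$. Survival functions remain log-concave, so the new delays are MHR. The value of $p$ is unchanged. In the original time scale, distances grow by at most $\gamma=m\Delta$.

Whether $A$ saves $w$ can change only if $D(w)$ is finite and within $\gamma$ of $\tau$ or of $d(A,w)$. Let $e=(s,v)$ be the first edge of a shortest path from $S$ to $w$, so that $D(w)=d_e+d_{G-e}(v,w)$.

If a shortest path from $A$ to $w$ avoids $e$, then $d(A,w)=d_{G-e}(A,w)$. If it uses $e$, then a near tie forces some delay to be at most $\gamma$.

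There are thus at most $3m$ bad events. Each confines one delay to an interval of length at most $2\gamma$ that is determined by the other delays. Summing over $w$, the objective changes by at most $6m^2\rho\gamma\le\varepsilon p\le\varepsilon\,\mathrm{OPT}$. Apply Theorem 3 and rescale $\varepsilon$. ∎

### A.4 Proof of Theorem 1

Put $K=\lceil m_0^{\delta/2}\rceil$ and $L=\lfloor\sqrt{m_0/K}\rfloor$. Choose $W=2^b\in[L^2,2L^2)$.

**A critical gadget.** The gadget adapts the butterfly percolation of Benjamini et al. [2005]. Its layers $0,\dots,3L$ are copies of $\mathbb Z_W$. A node $x$ has edges of probability $1/2$ to the nodes $2x$ and $2x+1$ of the next layer. The single negative seed has an edge of probability $\beta=L/(8KW)$ to each node of layer $0$.

Comparison with the branching recursion $s_{d+1}=s_d-s_d^2/4$ shows that a node reaches $d$ layers ahead with probability at most $4/(d+4)$. Hence the rumor reaches layer $L$ with probability at most $1/(2K)$.

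We next show that it reaches layer $3L$ with probability $\Omega(1/K)$. Let $Z$ count the live paths from the seed to that layer, so that $\mathbb EZ=\beta W$. A path is a string of $b+3L$ bits, and each layer edge is a window of $b+1$ bits.

Let $Y$ count the layer edges shared by two independent uniform paths, and expand $2^Y$ as a sum over the subsets of shared edges. The first window of a subset agrees with probability $1/(2W)$. A later window at gap $g$ contributes a factor $2^{-\min(g,b+1)}$. These factors sum to at most $\zeta=1+3L/(2W)$, and $\zeta^{3L}=O(1)$. Therefore
$$\mathbb E\,2^Y\le1+\frac{9L^2}{2W}\zeta^{3L}=O(1),\qquad\mathbb E[2^Y;\text{same start}]\le\frac{3L+1}W\zeta^{3L}.$$
It follows that $\mathbb EZ^2=O((\beta W)^2+\beta WL)=O(L^2/K)$. So $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2=\Omega(1/K)$.

**The network.** Color the cycle instance randomly with $\mathbb Z_c$ [Alon et al., 1995]. Keep the edges that advance the color by one, and split each node of color $0$ into a source $x$ and a sink $x'$. This gives an acyclic graph $\Lambda$ in which any path from an $x$ to its own $x'$ yields a $c$-cycle. A given cycle survives with constant probability.

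Divide the pairs $(x,x')$ into batches of $KL$, padding with isolated pairs. Call a batch *positive* if some $x$ in it reaches its own $x'$. Index a batch as $(x_{i,g},x'_{i,g})$ with $i\le K$ and $g\le L$. Build a network from $K$ gadgets and copies $\Lambda_1,\dots,\Lambda_L$ of $\Lambda$. All edges outside the gadgets are certain.

- For $L<r\le3L$, every node in layer $r$ of gadget $i$ points to a node $o_{i,r}$.
- The node $o_{i,2L+g}$ points to $x_{i,g}$ in $\Lambda_g$. The node $x'_{j,g}$ in $\Lambda_g$ points to a node $u_j$.
- For $j\le K$ and $L<r\le2L$, a node $w_{j,r}$ receives an edge from every $o_{i,r}$ with $i\ne j$. It also receives a private path of $3L$ edges from $u_j$.
- Each $w_{j,r}$ points to $\lceil m_0/K\rceil$ private leaves.

The network has size $O(Lm_0)$. Set $\tau=7L$, which exceeds every path length when $m_0$ is large.

**The gap.** Suppose that $x_{j,g}$ reaches $x'_{j,g}$. With probability $\Omega(1/K)$, gadget $j$ reaches layer $3L$ and no other gadget reaches layer $L$. Every $w_{j,r}$ is then infected only through $u_j$. So seeding $u_j$ saves $\Omega(Lm_0/K^2)$ nodes in expectation.

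Suppose instead that the batch is not positive. Then $u_j$ can be infected only from a gadget $i\ne j$, in which the rumor has passed every layer up to $2L$. Hence every infected $w_{j,r}$ is infected by time $2L+3$, and no path through $u_j$ saves it.

The private paths have $O(KL^2)=O(m_0)$ nodes in total. So a seed outside the gadgets saves $O(m_0)$ nodes. A seed inside a gadget reaches, in expectation, $O(L)$ gadget nodes and $O(\log L)$ nodes $o_{i,r}$. Each of the latter accounts for $O(m_0)$ saved nodes. Thus every seed has value $O(m_0\log L)$.

The ratio between the two cases is $\Omega(m_0^{1/2-5\delta/4}/\log m_0)$. For large $m_0$, this exceeds the assumed approximation factor, which is $O(m_0^{1/2-3\delta/2})$.

**Finding the cycle.** To compare two batches, join their networks at the negative seed. Run the algorithm $O(\log m_0)$ times, and keep the batch that contains the majority of its answers. If either batch is positive, then with high probability the retained batch is positive.

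After $O(m_0/(KL))$ comparisons one batch remains, and we test it with $KL$ graph searches. The total time is
$$\frac{m_0}{KL}(Lm_0)^{1+o(1)}+O(KLm_0)=m_0^{2-\delta/2+o(1)}.$$
A constant number of independent colorings completes the proof. ∎
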